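# A Short Proof of the Baum-Welch/EM Decomposition Theorem for Rational Forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yianilos showed that the task of increasing a ratio of two path sums over directed acyclic graphs splits into independent subproblems, one for each weight function. His proof passes through three lemmas, an intermediate theorem, and a modification of the denominator graph.

We prove the same theorem, with the same subproblems and the same lower bound on the gain, by one chain of two inequalities. Both come from $1+\log x\le x$, the only analytic fact we use. The Baum-Welch/EM inequality is not needed. Weights are taken to be positive, as in the original proof, and we then admit zero weights provided that the ratio and the subproblems remain defined.

**Keywords:** Baum-Welch, Expectation Maximization (EM), rational product flow, discriminative training, iterative scaling, minorization.

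## 1 Introduction

Let $G_N$ and $G_D$ be finite directed acyclic graphs, each with one source and one sink, the two being distinct. We treat their edge sets as disjoint, making a copy if one graph is a subgraph of the other. The edges are divided into $k$ classes, and $c(e)$ is the class of edge $e$. The parameters form a tuple $\Psi=(\Psi_1,\ldots,\Psi_k)$. Edge $e$ carries a weight $w_e(\Psi)$ that depends on $\Psi$ only through $\Psi_{c(e)}$.

A *path* always runs from source to sink, and its weight $w_p(\Psi)$ is the product of its edge weights. Summing path weights in $G_N$ and in $G_D$ gives $N(\Psi)$ and $D(\Psi)$. The quantity to be increased is the *rational product flow*

$$V(\Psi)=N(\Psi)/D(\Psi).$$

The conditional likelihood of a hidden Markov model is an example.

Fix a reference point $\Psi$. In each graph, draw a random path $p$ with probability proportional to $w_p(\Psi)$, and write $\mathbb E_N$ and $\mathbb E_D$ for the two expectations. Let $\gamma_e$ be the probability that the random path in the graph containing $e$ uses $e$. This is the number produced by the forward-backward computation, since a path through $e$ consists of any route from the source to $e$, then $e$, then any route onward to the sink.

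Let $\ell$ be the largest number of edges on a path of $G_D$. The $i$th *subproblem* is to increase

$$S_i(\Psi'_i)=\sum_{\substack{e\in G_N\\ c(e)=i}}\gamma_e\log w_e(\Psi')\;-\sum_{\substack{e\in G_D\\ c(e)=i}}\frac{\gamma_e}{\ell}\left(\frac{w_e(\Psi')}{w_e(\Psi)}\right)^{\ell} \tag{1}$$

above its reference value $S_i(\Psi_i)$. All logarithms are natural. The main result of Yianilos [13, Theorem 2] is that progress on any subproblem increases $V$. His argument, which takes the weights to be positive, shows more: $\log V$ grows by at least the total progress. We prove this stronger form.

The theorem extends the Baum-Welch/EM method [1, 4] and the conditional mixture algorithm of Jebara and Pentland [8]. Related auxiliary functions occur in iterative scaling [2, 3] and in its extensions to hidden variables and discriminative training [7, 10, 11].

The proof in [13] splits $\log V$ into $\log N-\log D$ and makes three estimates. It bounds $\log N$ by the Baum-Welch/EM inequality, derived from the nonnegativity of Kullback-Leibler distance. It bounds $\log D$ by a tangent line. Finally it applies the arithmetic-geometric mean inequality, after adding dummy edges to make all paths equally long. Lange and Zhou [9, Section 3] treat logarithms of posynomials by the same three estimates, with Jensen's inequality as the first.

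Our proof never takes the logarithm of a path sum. It compares the growth of $D$ directly with the growth of $N$, and so needs only one estimate for each path.

The ingredients have earlier sources. Replacing a ratio by a comparison of its numerator and denominator is the device of Dinkelbach [5] and of Gopalakrishnan et al. [6]. Our two path estimates are essentially those that Lange and Zhou use for the positive and negative terms of a signomial [9, equations 4 and 5], and theirs is the closest earlier argument we know. Rescaling a quantity before applying the tangent inequality comes from Pólya's proof of the arithmetic-geometric mean inequality [12, Chapter 2], which we follow in Lemma 1. Our contribution is to combine these so that one of the three estimates disappears with no loss in the bound. We have not found this combination in the literature.

## 2 Decomposition by Direct Comparison

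We use the inequality

$$1+\log x\le x\qquad(x>0). \tag{2}$$

It holds because $x-1-\log x$ decreases on $(0,1]$, increases on $[1,\infty)$, and vanishes at $1$.

**Lemma 1** *If $r_1,\ldots,r_t$ are positive and $\ell\ge t$ is a positive integer, then*

$$r_1\cdots r_t\;\le\;1+\sum_{j=1}^t\frac{r_j^\ell-1}{\ell}.$$

**proof:** The right side is the mean $m$ of the list $x_1,\ldots,x_\ell$ consisting of $r_1^\ell,\ldots,r_t^\ell$ followed by $\ell-t$ ones. By (2),

$$\ell\log\frac{r_1\cdots r_t}{m}=\sum_{j=1}^{\ell}\log\frac{x_j}{m}\le\sum_{j=1}^{\ell}\left(\frac{x_j}{m}-1\right)=0.\qquad\square$$

**Theorem 1 (Main Result)** *Suppose all edge weights are positive at $\Psi$ and at $\Psi'$, and let $\Delta=\sum_{i=1}^k\,[S_i(\Psi'_i)-S_i(\Psi_i)]$. Then*

$$V(\Psi')\ge\exp(\Delta)\,V(\Psi). \tag{3}$$

*In particular, increasing one or more of the $S_i$, while decreasing none, strictly increases $V$.*

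**proof:** Put $r_e=w_e(\Psi')/w_e(\Psi)$ and $R_p=\prod_{e\in p}r_e=w_p(\Psi')/w_p(\Psi)$. Each edge $e$ lies on the random path with probability $\gamma_e$, so (1) and linearity of expectation give

$$\Delta=\mathbb E_N[\log R_p]-\mathbb E_D\left[\sum_{e\in p}\frac{r_e^\ell-1}{\ell}\right]. \tag{4}$$

With $\lambda=\exp(-\Delta)$, apply Lemma 1, then (4), then (2):

$$\frac{D(\Psi')}{D(\Psi)}=\mathbb E_D[R_p]\;\le\;\mathbb E_D\left[1+\sum_{e\in p}\frac{r_e^\ell-1}{\ell}\right]=\mathbb E_N\big[1+\log(\lambda R_p)\big]\;\le\;\mathbb E_N[\lambda R_p]=\lambda\,\frac{N(\Psi')}{N(\Psi)}.$$

This rearranges to (3). $\square$

## 3 Discussion

The proof is complete at this point. What follows concerns its scope.

The same chain covers nonnegative weights. Assume that $N(\Psi)>0$, that $D(\Psi')>0$, and that the denominator weights at $\Psi$ are positive. These conditions are needed to define $\gamma_e$, $V(\Psi')$ and the quotients in (1). As usual, omit terms with $\gamma_e=0$ and set $\log 0=-\infty$.

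Lemma 1 remains true when some $r_j=0$, because its left side is then zero and its right side is a mean of nonnegative numbers. If a numerator edge with $\gamma_e>0$ has weight zero at $\Psi'$, then $\Delta=-\infty$ and (3) says only that $V(\Psi')\ge0$. Otherwise $R_p$ is defined and positive on every numerator path of positive probability. The remaining numerator paths contribute a nonnegative amount to $N(\Psi')$. Thus the last equality of the chain becomes $\le$, and (3) follows as before.

For several observations the objective is a product of flows, one for each. Multiplying their inequalities (3) adds their values of $\Delta$, so the subproblems are summed class by class. Each observation may keep its own $\ell$.

Both inequalities in the chain are special or limiting cases of (3), so any proof of (3) establishes them too. To see this, let $G_N$ be one edge of constant weight. If $G_D$ is one edge whose weight changes from $1$ to $x$, then (3) reads $x\le\exp(x-1)$, which is (2). Next, for $\ell\ge2$ and $0<\varepsilon<1$, let $G_D$ consist of an edge of constant weight $1-\varepsilon$ in parallel with a path of $\ell$ edges of weights $\varepsilon,1,\ldots,1$. Multiply the first $t$ weights of that path by $r_1,\ldots,r_t$. With $m$ as in the proof of Lemma 1, (3) becomes

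$$1+\varepsilon(r_1\cdots r_t-1)\le\exp\big(\varepsilon(m-1)\big).$$

Subtracting $1$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives Lemma 1. Its case $\ell=1$ is an identity.

Finally, the proof shows when a smaller exponent is safe. An edge with $r_e=1$ contributes nothing to either side of Lemma 1. So Theorem 1 holds with any positive integer $\ell$ such that no denominator path has more than $\ell$ edges whose weights *change*.

In particular, $\ell=1$ may be used to update a single class, as suggested in [13, Section 3], provided no denominator path meets that class twice. This proviso cannot simply be dropped. Take $N=\theta$ and $D=\theta^3+8$, where the cubic term is a path of three edges of weight $\theta$, and start at $\theta=1$. With $\ell=1$ the subproblem for $\theta$ is $\log\theta-\theta/3$. Its maximum is at $\theta=3$, where $V$ has fallen from $1/9$ to $3/35$.
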